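\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{insight}{Insight}
\newtheorem{openquestion}{Open Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hCov}{\widehat{\mathrm{Cov}}}
\newcommand{\hVar}{\widehat{\mathrm{Var}}}

\title{\bf Fisher Collapse along the Horizontal Flow: The Critical Orlicz Exponents of Natural Gradient Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
In Statistically Meaningful Geometry, a model follows the part of a log-likelihood ratio that its $d$ features can represent. The accumulated residual is said to make the structural Fisher matrix singular in finite time. We ask which environments can cause such a collapse, and we find the exact answer on the scale of Orlicz spaces with growth $\exp(|x|^r)$.

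For bounded features and a stationary environment, finite-time collapse is possible exactly when $r<1$ if $d=1$, and exactly when $r<2$ if $d\ge2$. For time-dependent environments it is possible exactly when $r<2$, for every $d$. Thus a fixed target in the Pistone--Sempi manifold cannot collapse a model with one feature, but can collapse a model with two. It can do so with arbitrarily small accumulated residual.

The positive half is a global existence theorem for natural gradient variational inference with sub-Gaussian features and log-likelihood ratio. It needs no convexity, smoothness, realizability, damping or uniform non-degeneracy of the Fisher matrix.
\end{abstract}

\section{Introduction: Can Learning Destroy Its Own Metric?}

\subsection{The Collapse Problem}

Natural gradient learning \cite{Amari} inverts a Fisher matrix that changes with the model. It is therefore defined only until that matrix degenerates.

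Cheng, Niu, Tong and Yau \cite{CNTY} make this degeneration the central event of their account of discovery in Statistically Meaningful Geometry (SMG). They split the centered log-likelihood ratio $X_{\rm emp}$ between environment and model into a horizontal part $X^H$, spanned by $d$ features, and a residual $X^\perp$. They call $\int\|X^\perp\|_g^2\,dt$ the \emph{Active Acausal Tension}, and argue that the feature covariance $G_f$ becomes singular when the tension reaches a threshold.

That paper identifies $X^H$ as the update performed by the model, but does not analyze the resulting equation
\begin{equation}\label{eq:flow}
\partial_t\log f_t=X^H(t).
\end{equation}
We call \eqref{eq:flow} the \textbf{horizontal flow}. Since SMG is set on an Orlicz manifold, it is natural to ask: \emph{in which Orlicz classes are there environments that make $G_f$ singular in finite time along this flow?}

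\subsection{The Critical Exponents}

Suppose that the log-density $h$ of the environment, relative to a reference state, has $\exp(c|h|^r)$ integrable for some $c>0$. We show that collapse is possible exactly when $r$ is below the following value $r_c$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $d=1$ & $d\ge2$\\
\midrule
stationary environments & $1$ & $2$\\
time-dependent environments & $2$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
The statistical manifold of Pistone and Sempi \cite{PS} is modeled on the space with $r=1$. In three of the four cases, global existence requires the smaller sub-Gaussian space.

\subsection{Earlier Work on Well-Posedness}

For a stationary environment, \eqref{eq:flow} is natural gradient variational inference in continuous time \cite{KR}. It is also entropy-regularized natural policy gradient for a log-linear policy with one state. Its form as a linear regression is known \cite{SK}, and a bound on the Fisher speed of related flows appears in \cite{IGO}. On a finite sample space, global existence follows because weighted least-squares coefficients are bounded independently of the weights \cite{Stewart,Todd}.

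The closest general theorem is that of Alvarez, Bolte and Brahic \cite[Theorem 4.1]{ABB} on Hessian gradient flows, applied to finite decision processes in \cite{MM}. It assumes that the gradient of the objective is locally Lipschitz across the boundary of the domain. This fails here even for bounded data (Example~\ref{ex:fast}).

Recent work adds structure or changes the dynamics. Kerimkulov et al.\ \cite{KLSSZ} regularize the least-squares problem to make the log-linear natural policy flow well posed. Chen, \v{S}i\v{s}ka and Szpruch \cite{CSS} treat the Euclidean policy gradient flow under structural assumptions on the features. Sun, Fatkhullin and He \cite{SFH} project mean-field Gaussian iterates onto a compact set. Guilmeau, Hendrikx and Forbes \cite{GHF} treat general exponential families under relative strong convexity. These papers prove convergence rates, which we do not. To our knowledge, neither global existence of the unmodified flow in our generality nor the thresholds above were known.

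\subsection{Contributions and Paper Structure}

\begin{itemize}
\item \textbf{Section 2} defines the flow and states the classification.
\item \textbf{Section 3} shows that a finite-time limit must abandon a set of positive measure, and bounds the update on that set independently of its remaining mass.
\item \textbf{Section 4} proves global existence for $r\ge r_c$, and a lower bound on $G_f$ that is uniform over sub-Gaussian environments.
\item \textbf{Sections 5 and 6} construct collapse for every $r<r_c$.
\item \textbf{Section 7} draws consequences for the tension and lists open questions.
\end{itemize}

\section{Foundational Setting: The Horizontal Flow as a Regression}

\subsection{Features, States and Environments}

Let $(\Omega,\nu)$ be a probability space. All densities are taken with respect to the reference state $\nu$. For $r>0$ put
\[
\|h\|_{\Phi_r}=\inf\Big\{M>0:\int\exp(|h/M|^r)\,d\nu\le2\Big\},
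\]
and let $L^{\Phi_r}$ be the space on which this is finite. These spaces decrease as $r$ increases. The Donsker--Varadhan inequality $\E_P\xi\le D_{KL}(P\|\nu)+\log\int e^\xi d\nu$ gives, for every probability measure $P$,
\begin{equation}\label{eq:DV}
\E_P|h|^r\le\|h\|_{\Phi_r}^r\big(D_{KL}(P\|\nu)+\log2\big).
\end{equation}

The \emph{features} are fixed functions $s=(s_1,\dots,s_d)$ in $L^{\Phi_2}$ such that $1,s_1,\dots,s_d$ are linearly independent in $L^2(\nu)$. Write $\mathcal A$ for the span of these $d+1$ functions. For $\theta\in\R^d$ let $f_\theta=\exp(\theta\cdot s-\Lambda(\theta))$ be the normalized density. The structural Fisher matrix $G(\theta)=\Cov_\theta(s)$ is positive definite.

\begin{definition}[Environment of Class $r$]
An environment of class $r$ is a family of probability densities $p_t\propto e^{h_t}$, $t\ge0$, with $h$ jointly measurable and $\sup_{t\le T}\|h_t\|_{\Phi_r}<\infty$ for every finite $T$. It is stationary if $h_t$ does not depend on $t$.
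\end{definition}

\subsection{The Flow and Its Lifetime}

Along a curve $\theta(t)$, write $f_t=f_{\theta(t)}$, $P_t=f_t\nu$, $Z_t=\log f_t\in\mathcal A$ and $\|X\|_g^2=\E_tX^2$. Let $\Pi_t$ be the orthogonal projection of $L^2(P_t)$ onto $\mathcal A$, and put $q_t=\Pi_th_t$. The variables of \cite{CNTY} are then
\[
X_{\rm emp}=h_t-Z_t-\E_t[h_t-Z_t],\qquad
X^H=q_t-Z_t-\E_t[h_t-Z_t],\qquad X^\perp=h_t-q_t,
\]
and $\mathcal T_{AAT}(t)=\int_0^t\|X^\perp\|_g^2\,d\tau$. Equation \eqref{eq:flow} becomes
\begin{equation}\label{eq:ode}
\dot\theta=\beta-\theta,\qquad
\beta=G(\theta)^{-1}\Cov_\theta(s,h_t)=\int R(\theta)h_t\,d\nu,
\end{equation}
where $R(\theta)=G(\theta)^{-1}(s-\E_\theta s)f_\theta$.

Since $s$ has all exponential moments, $R$ is a smooth map into $L^2(\nu;\R^d)$. Each initial value therefore has a unique maximal, locally absolutely continuous solution on an interval $[0,T^*)$. If $T^*<\infty$, then $|\theta(t)|\to\infty$ as $t\uparrow T^*$. If $T^*=\infty$, the Fisher matrix is invertible at all times.

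\begin{definition}[Fisher Collapse]
The flow collapses if $T^*<\infty$ and $\det G(\theta(t))\to0$ as $t\uparrow T^*$.
\end{definition}

\begin{theorem}[The Critical Orlicz Exponents]\label{thm:main}
Fix $d\ge1$ and $r>0$. Consider either stationary or time-dependent environments, and let $r_c$ be given by the table in Section 1.2.
\begin{enumerate}
\item If $r\ge r_c$, then $T^*=\infty$ for every $(\Omega,\nu)$, every choice of $d$ bounded features, every environment of class $r$ and every initial value.
\item If $r<r_c$, there are a space $(\Omega,\nu)$, $d$ bounded features, an environment of class $r$ and an initial value for which the flow collapses.
\end{enumerate}
In the stationary case of part 2, both $T^*$ and $\mathcal T_{AAT}(T^*)$ can be made arbitrarily small by changing only the initial value.
\end{theorem}

The proof occupies Sections 3--6. Part 1 cannot follow from a linear growth bound on the vector field, as the next example shows.

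\begin{example}[Bounded Data with a Rapidly Growing Vector Field]\label{ex:fast}
Let $x_1=1$, $x_{j+1}=e^{-1/x_j}$ and $\nu=\frac12\delta_0+\sum_{j\ge1}2^{-j-1}\delta_{x_j}$. Take $s(x)=x$ and $h=\one_{x>0}$. At $\theta=-3x_j^{-2}$, the tilt $e^{\theta x_i}$ is at most $x_{j+1}^3$ for $i\le j$ and is $1-o(1)$ for $i>j$. Hence $\Cov_\theta(s,h)\sim2^{-j-1}x_{j+1}$ and $G\sim2^{-j-1}x_{j+1}^2$. Along this sequence, $\beta\sim\exp\sqrt{|\theta|/3}$.
\end{example}

\section{The Boundary of the Model: Finite-Time Limits}

\subsection{The Abandoned Set}

The first lemma is an elementary case of the description of closures of exponential families by Csisz\'ar and Mat\'u\v{s} \cite{CM}.

\begin{lemma}[The Limit State]\label{lem:limit}
Suppose that $T^*<\infty$ and $\int_0^{T^*}\|X^H\|_g^2\,dt<\infty$. Then $f_t$ converges in $L^1(\nu)$ to a density $f_*$, and
\[
\mathcal N=\{\ell\in\mathcal A:\ell=0\ \text{almost everywhere for }f_*\nu\}\ne\{0\}.
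\]
Let $F$ be the common zero set of a basis of $\mathcal N$, and let $S=\Omega\setminus F$. Then $w(t)=P_t(S)$ is positive and tends to $0$ as $t\uparrow T^*$.
\end{lemma}

\begin{proof}
We have $\|\partial_t\sqrt{f_t}\|_{L^2(\nu)}=\frac12\|X^H\|_g$. So $\sqrt{f_t}$ converges in $L^2(\nu)$, and $f_t$ converges in $L^1(\nu)$. Consequently $Z_t\to\log f_*$ in probability under $f_*\nu$.

If $\mathcal N=\{0\}$, convergence in that probability is a Hausdorff vector topology on the finite-dimensional space $\mathcal A$, so it is the usual topology. Then $\theta(t)$ is Cauchy as $t\uparrow T^*$, contradicting $|\theta(t)|\to\infty$.

Thus $\mathcal N\ne\{0\}$. Linear independence gives $\nu(S)>0$, so $w(t)>0$. Finally, $f_*=0$ almost everywhere on $S$, so $w(t)\to0$.
\end{proof}

\subsection{Localization of the Horizontal Projection}

A hat will denote conditioning on $S$. Thus $\hE_t\xi=\E_t[\one_S\xi]/w(t)$. The obvious estimate $\hE_tq_t^2\le\E_th_t^2/w(t)$ is useless as $w\to0$. The next lemma removes the factor $1/w$.

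\begin{lemma}[Localization]\label{lem:local}
In the setting of Lemma~\ref{lem:limit}, there is a constant $C$ such that, for all $t$ close to $T^*$,
\[
\hE_tq_t^2\le2\,\hE_th_t^2+C\,(\E_th_t^2)\big(1+\hE_t|s|^2\big).
\]
\end{lemma}

\begin{proof}
Choose a complement $\mathcal B$ of $\mathcal N$ in $\mathcal A$. Let $[\ell]$ be the Euclidean norm of the coefficients of $\ell\in\mathcal A$. The quadratic forms
\[
\ell\longmapsto\int_{F\cap\{|s|\le n\}}\ell^2f_*\,d\nu
\]
on $\mathcal B$ have decreasing kernels with trivial intersection. One of them is therefore positive definite. By $L^1$ convergence, there is $c>0$ with $\E_t[\one_F\ell^2]\ge c[\ell]^2$ for all $\ell\in\mathcal B$ and all $t$ close to $T^*$.

Let $\ell_t\in\mathcal B$ minimize $\E_t[\one_F(h_t-\ell)^2]$. Then
\begin{equation}\label{eq:coef}
c[\ell_t]^2\le\E_t[\one_F\ell_t^2]\le\E_th_t^2.
\end{equation}
The function $\one_F(h_t-\ell_t)$ is orthogonal in $L^2(P_t)$ to $\mathcal B$, by construction. It is also orthogonal to $\mathcal N$, whose elements vanish on $F$. Hence
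\[
q_t-\ell_t=\Pi_t(h_t-\ell_t)=\Pi_t\big(\one_S(h_t-\ell_t)\big).
\]
Since $\Pi_t$ is a contraction,
\[
w\,\hE_t(q_t-\ell_t)^2\le\E_t(q_t-\ell_t)^2\le w\,\hE_t(h_t-\ell_t)^2.
\]
Cancel $w$. The triangle inequality gives $(\hE_tq_t^2)^{1/2}\le(\hE_th_t^2)^{1/2}+2(\hE_t\ell_t^2)^{1/2}$. The result follows from $\ell_t^2\le[\ell_t]^2(1+|s|^2)$ and \eqref{eq:coef}.
\end{proof}

\section{Global Existence at and above the Critical Exponent}

\subsection{Sub-Gaussian Environments}

\begin{theorem}[No Collapse in Class 2]\label{thm:global}
For any features in $L^{\Phi_2}$, any environment of class $2$ and any initial value, $T^*=\infty$.
\end{theorem}

\begin{proof}
Suppose that $T^*<\infty$. For a fixed set $B$ with $\nu(B)>0$, let $K^B(t)=D_{KL}(P_t(\cdot\mid B)\|\nu)$. A superscript $B$ will denote conditioning on $B$. The conditional log-density is $Z_t-\log P_t(B)$, so for almost every $t$,
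\begin{equation}\label{eq:entropy}
\dot K^B=\Cov_t^B(Z_t,q_t-Z_t)\le\tfrac12\E_t^Bq_t^2-\tfrac12\Var_t^BZ_t.
\end{equation}

\emph{Step 1: The whole space.} Take $B=\Omega$ and write $K=K^\Omega\ge0$. By \eqref{eq:DV},
\[
\E_tq_t^2\le\E_th_t^2\le C(1+K).
\]
By \eqref{eq:entropy} and Gr\"onwall's inequality, $K$ and $\E_th_t^2$ are bounded on $[0,T^*)$. Integrating \eqref{eq:entropy} then shows that $\Var_tZ_t$ is integrable. Since $\|X^H\|_g^2\le2\E_th_t^2+2\Var_tZ_t$, Lemmas~\ref{lem:limit} and~\ref{lem:local} apply.

\emph{Step 2: The abandoned set.} Take $B=S$ and write $\widehat K=K^S$. Apply \eqref{eq:DV} to $h_t$ and to each $s_i$ under the conditional law. Lemma~\ref{lem:local} then gives
\[
\hE_tq_t^2\le C(1+\widehat K)
\]
near $T^*$. A second use of \eqref{eq:entropy} and Gr\"onwall's inequality shows that $\widehat K$ and $\hE_tq_t^2$ are bounded near $T^*$.

\emph{Step 3: Its mass.} We have $\hE_tZ_t=\widehat K+\log w\le\widehat K$ and $\E_tZ_t=K\ge0$. Therefore
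\[
\frac d{dt}\log w=\hE_tX^H\ge\hE_tq_t-\widehat K-\E_th_t\ge-C
\]
near $T^*$. This contradicts $w(t)\to0$.
\end{proof}

\begin{insight}[Why a Second Entropy Is Needed]
Step 1 is a standard entropy estimate, and it shows only that the trajectory has finite Fisher length. The boundary can lie at finite Fisher distance, for example when a rectified linear feature vanishes on a set of positive measure. The obstruction comes from the vanishing part of the distribution. It can disappear in finite time only if its own normalized relative entropy is unbounded.
\end{insight}

\begin{corollary}[Uniform Non-Degeneracy]\label{cor:uniform}
Fix $\nu$, the features, $\theta(0)$ and $M,T<\infty$. There is $c>0$ such that $G(\theta(t))\succeq cI$ on $[0,T]$ for every environment with $\sup_t\|h_t\|_{\Phi_2}\le M$.
\end{corollary}

\begin{proof}
It suffices to bound $|\theta|$ uniformly. Suppose that environments $h^n$ have solutions $\theta^n$ with $\sup_{[0,T]}|\theta^n|\to\infty$. The functions satisfying $\|h_t\|_{\Phi_2}\le M$ for almost every $t$ form a bounded convex subset of $L^2([0,T]\times\Omega)$, which is closed by Fatou's lemma. So a subsequence converges weakly to some $h$ in this set. By Theorem~\ref{thm:global}, its solution $\theta$ exists on $[0,T]$.

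The functions
\[
e_n(t)=\int_0^t\!\int R(\theta(\tau))(h^n_\tau-h_\tau)\,d\nu\,d\tau
\]
are equi-Lipschitz and tend to $0$ pointwise, hence uniformly. As long as $|\theta^n-\theta|\le1$, equation \eqref{eq:ode} gives
\[
|\theta^n-\theta|(t)\le|e_n(t)|+C\int_0^t|\theta^n-\theta|\,d\tau.
\]
Gr\"onwall's inequality yields $\theta^n\to\theta$ uniformly on $[0,T]$, a contradiction.
\end{proof}

\subsection{One Feature in a Stationary Environment}

\begin{theorem}[No Collapse in Class 1]\label{thm:one}
For one bounded feature and a stationary environment of class $1$, we have $T^*=\infty$.
\end{theorem}

\begin{proof}
Suppose that $T^*<\infty$. Since
\[
\frac d{dt}D_{KL}(f_t\|p)=\Cov_t(Z_t-h,X^H)=-\|X^H\|_g^2,
\]
Lemma~\ref{lem:limit} applies. After adding a constant to $s$, we have $F=\{s=0\}$ and $\nu(F)>0$. After changing the sign of $s$ if necessary, $\theta(t)\to-\infty$.

Now $\int_Se^{\theta s}d\nu=\nu(F)\,w/(1-w)\to0$, which forces $s\ge0$ almost everywhere. For $\theta<0$, the density $f_t$ is therefore largest on $F$, and $f_t\le1/\nu(F)$.

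The mean $m=\E_ts$ is positive and tends to $0$. Let $\widetilde P_t$ have density $sf_t/m$, which is at most $C/m$. Near $T^*$,
\[
\dot m=\Cov_t(s,h)-\theta G\ge m\big(\E_{\widetilde P_t}h-\E_th\big).
\]
By \eqref{eq:DV} with $r=1$, we get $\frac d{dt}\log(1/m)\le C(1+\log(1/m))$. So $m$ cannot tend to $0$ in finite time.
\end{proof}

\section{Collapse with One Feature}

\subsection{Stationary Environments below Class 1}

\begin{theorem}[Collapse of a Rectified Feature]\label{thm:relu}
Let $0<r<1$ and $\nu=\frac12\delta_0+\frac12\mathrm{Leb}_{(0,1]}$. Take $s(x)=x$, $h(0)=0$, and $h(x)=-(\log\frac1x)^{1/r}$ for $x>0$. This environment has class $r$. The flow collapses whenever $-\theta(0)$ is large, and $T^*$ and $\mathcal T_{AAT}(T^*)$ tend to $0$ as $\theta(0)\to-\infty$.
\end{theorem}

\begin{proof}
We have $h\le0$ and $\exp(|h/M|^r)=x^{-1/M^r}$ for $x>0$, which proves the first claim. Put $\theta=-b$. For integers $j\ge0$ and real $\rho\ge0$, rescaling and dominated convergence give
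\[
\int_0^1x^j\Big(\log\frac1x\Big)^\rho e^{-bx}\,dx\sim j!\,b^{-j-1}(\log b)^\rho\qquad(b\to\infty).
\]
Hence $G\sim2b^{-3}$ and $\Cov_\theta(s,h)\sim-b^{-2}(\log b)^{1/r}$. It follows that
\[
\dot b=(\tfrac12+o(1))\,b\,(\log b)^{1/r}.
\]
Since $1/r>1$, the solution reaches infinity in a time that tends to $0$ as $b(0)\to\infty$. Also $\|X^\perp\|_g^2\le\E_th^2=O(b^{-1}(\log b)^{2/r})$ is bounded.
\end{proof}

\subsection{Tilted Stable Laws}

The remaining constructions use a common family of measures. Fix
\[
0<\varepsilon\le\tfrac1{20},\qquad\gamma=1-\varepsilon,\qquad\alpha=\tfrac12+6\varepsilon,\qquad r_\varepsilon=\gamma/\alpha.
\]
Then $\alpha<1<r_\varepsilon$, and $r_\varepsilon\to2$ as $\varepsilon\to0$. From now on, constants may depend on $\varepsilon$.

Let $\mathsf S$ be the positive stable law with Laplace transform $e^{-a^\gamma}$ \cite[XIII.6]{Feller}, and let $\mu$ be its restriction to $(0,1]$. For $a\in\R$ put
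\[
\phi(a)=-\log\int e^{-ay}\mu(dy),\qquad Q_a(dy)=e^{\phi(a)-ay}\mu(dy).
\]
A variable $Y$ with law $Q_a$ has mean $u=\phi'(a)>0$ and variance $\sigma^2=-\phi''(a)$.

\begin{lemma}[Moments of the Tilted Law]\label{lem:stable}
The following hold, with asymptotics as $a\to\infty$.
\begin{enumerate}
\item For each $j\ge0$, $\phi^{(j)}(a)=\frac{d^j}{da^j}a^\gamma+O(e^{-a/2})$. In particular, $u=\gamma a^{-\varepsilon}$ and $\sigma^2=\varepsilon u/a$, up to factors $1+O(e^{-a/3})$.
\item Put $\Delta=Y/u-1$. For each real $\rho$ and each $n\ge1$, the $L^n(Q_a)$ norms satisfy
\[
\|(Y/u)^\rho-1\|_n=O(a^{-\gamma/2}),\qquad
\|(Y/u)^\rho-1-\rho\Delta\|_n=O(a^{-\gamma}).
\]
\item For some $c>0$, $\int\exp(cy^{-\gamma/\varepsilon})\,\mu(dy)<\infty$. Thus $y^{-\alpha/\varepsilon}\in L^{\Phi_{r_\varepsilon}}(Q_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a\ge j$ we have $\int_1^\infty y^je^{-ay}\,\mathsf S(dy)\le e^{-a}$. Hence $e^{a^\gamma-\phi(a)}-1$ and each of its derivatives are $O(e^{-a/2})$. Taking logarithms proves part 1.

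By part 1, the cumulant of order $j\ge2$ of the centered variable $a^{\gamma/2}\Delta$ is $O(a^{\gamma-j\gamma/2})=O(1)$. So $\|\Delta\|_n=O(a^{-\gamma/2})$, and all positive moments of $Y/u$ are bounded. For $\rho>0$,
\[
\Gamma(\rho)\,\E Y^{-\rho}=\int_0^\infty z^{\rho-1}e^{\phi(a)-\phi(a+z)}\,dz.
\]
The increment $\phi(a+z)-\phi(a)$ is at least $ca^{-\varepsilon}z-1$ for $z\le a$, and at least $cz^\gamma-1$ for $z\ge a$. The integral is therefore $O(a^{\varepsilon\rho})$, so the negative moments of $Y/u$ are bounded too. For $j=1,2$, the error in the Taylor polynomial of degree $j-1$ for $x^\rho$ at $1$ is at most $C|x-1|^j(1+x^{\rho-j})$. H\"older's inequality now gives part 2.

Finally, take $a=(2y)^{-1/\varepsilon}$ in the bound $\mathsf S((0,y])\le e^{ay-a^\gamma}$. This gives $\mathsf S((0,y])\le\exp(-\frac12(2y)^{-\gamma/\varepsilon})$, which proves part 3.
\end{proof}

\subsection{Time-Dependent Environments below Class 2}

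\begin{theorem}[Collapse under a Moving Penalty]\label{thm:moving}
For $\nu=Q_0$ and $s(y)=y$, some environment of class $r_\varepsilon$ causes collapse.
\end{theorem}

\begin{proof}
Let $a(t)$ solve $\dot a=a^{1+\alpha-\gamma/2}$ with $a(0)$ large. It reaches infinity in finite time. Under $Q_a$, put $I=\E[(Y-u)\one_{u<Y\le2u}]$.

Lemma~\ref{lem:stable} gives $\sigma\asymp a^{\gamma/2-1}$, $\sigma/u\to0$ and $\|Y-u\|_4=O(\sigma)$. By H\"older's inequality, $\E|Y-u|\ge\sigma^3/\|Y-u\|_4^2\ge c\sigma$. Therefore
\[
I\ge\tfrac12\E|Y-u|-\sigma^2/u\ge c'\sigma.
\]
Before the explosion time, define
\[
h_t(y)=-H(t)\one_{u<y\le2u},\qquad H=(\dot a+a)\sigma^2/I=O(a^\alpha),
\]
and put $h_t=0$ afterwards. Then $\theta=-a(t)$ solves \eqref{eq:ode}, and $G=\sigma^2\to0$. Since $u\asymp a^{-\varepsilon}$, we have $|h_t(y)|\le Cy^{-\alpha/\varepsilon}$ uniformly in $t$. The environment has class $r_\varepsilon$ by Lemma~\ref{lem:stable}.
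\end{proof}

\section{Stationary Collapse with Two Features: An Invariant Wedge}

\subsection{The Construction}

Let $\Omega$ consist of a point $o$ and the square $(0,1]^2$, with coordinates $(U,V)$ on the square. Take $\nu\propto\delta_o+\mu\otimes\mu$. Put $s(o)=0$ and $h(o)=0$. On the square, put
\begin{equation}\label{eq:data}
\begin{gathered}
s=(1-U,\,V),\qquad h=A^\alpha\tanh\big(A^{1+4\varepsilon-\alpha}\zeta\big),\\
\text{where}\quad A=U^{-1/\varepsilon},\qquad\zeta=\gamma^\varepsilon V^\gamma-U.
\end{gathered}
\end{equation}
Since $|h|\le U^{-\alpha/\varepsilon}$, Lemma~\ref{lem:stable} gives $h\in L^{\Phi_{r_\varepsilon}}$. As $r_\varepsilon>1$, the function $e^{\tau h}$ is integrable for every real $\tau$. So $p\propto e^h$ is a stationary environment of class $r_\varepsilon$, and it lies in the Pistone--Sempi manifold through $\nu$.

Write $\theta=(a,-b)$. Conditioned on the square, the model is $Q_a\otimes Q_b$. In this section, hats and the norms $\|\cdot\|_n$ refer to that law. Let $u,v$ be the means of $U,V$, and let $\sigma_1^2,\sigma_2^2$ be their variances. Put
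\[
m=\hE s=(1-u,v),\qquad\lambda=\phi(a)+\phi(b)-a,\qquad J=a-\phi(b)=\phi(a)-\lambda.
\]
The ratio of the mass of the square to the mass of $o$ is $e^{-\lambda}$. For a large constant $\lambda_0$, define the \emph{wedge}
\[
\mathcal R=\{J>0,\ \lambda>\lambda_0\}.
\]
We call the part of its closure where $J=0$ the \emph{wall}.

\begin{insight}[The Mechanism]
In the wedge, the term $-\theta$ in \eqref{eq:ode} drains the square at a rate that is superlinear in $\lambda$. On its own, this term would also push the state through the wall. The environment \eqref{eq:data} changes sign sharply across the curve $\zeta=0$, which is where the conditional law concentrates when the state is on the wall. It pushes the state back. The concentration point travels along this fixed curve, which thereby plays the role of the moving penalty in Theorem~\ref{thm:moving}.
\end{insight}

\subsection{Estimates in the Wedge}

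On $\overline{\mathcal R}$ we have $\lambda_0\le\lambda\le\phi(a)$ and $a-\phi(a)\le\phi(b)\le a$. Since $\phi$ is increasing, $a$ and $b$ are large when $\lambda_0$ is large. All asymptotic statements below are uniform on $\overline{\mathcal R}$ as $a\to\infty$. Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:scales}
b^\gamma\sim a,\qquad bv\sim\gamma a,\qquad v^2\sigma_1^2\sim\gamma u\sigma_2^2,\qquad v/\sigma_2=O(a^{1/2}).
\end{equation}
It also gives $\|A^\rho\|_n=O(a^\rho)$ for each real $\rho$. In particular, $\|h\|_2=O(a^\alpha)$.

\begin{lemma}[Regression in the Presence of an Atom]\label{lem:reg}
Put $\xi=v(1-U)-(1-u)V$, and define the linear functional $\mathcal L(e)=v\,\hCov(\xi,e)/\hVar\,\xi$. On $\overline{\mathcal R}$ we have $\hVar\,\xi\sim\sigma_2^2$ and
\[
|\mathcal L(e)|\le Ca^{1/2}\|e\|_2,\qquad\beta_1=\mathcal L(h)+O(a^\alpha),\qquad\dot\lambda\sim\varepsilon a.
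\]
\end{lemma}

\begin{proof}
We have $\hVar\,\xi=v^2\sigma_1^2+(1-u)^2\sigma_2^2$. So the first two claims follow from \eqref{eq:scales} and the Cauchy--Schwarz inequality.

Let $\kappa=(1+e^{-\lambda})^{-1}\ge\frac12$ be the mass of $o$. For functions $e,e'$ that vanish at $o$,
\begin{equation}\label{eq:atom}
\Cov_\theta(e,e')=(1-\kappa)\big[\hCov(e,e')+\kappa\,\hE e\,\hE e'\big].
\end{equation}
Combining this with $\Var_\theta(\beta\cdot s)\le\Var_\theta h$ gives $\kappa(m\cdot\beta)^2\le\hE h^2$. Hence $m\cdot\beta=O(a^\alpha)$.

By \eqref{eq:atom}, the normal equations $G\beta=\Cov_\theta(s,h)$ read
\[
\sigma_i^2\beta_i+\kappa m_i\,(m\cdot\beta-\hE h)=\hCov(s_i,h),\qquad i=1,2.
\]
Subtract $1-u$ times the second equation from $v$ times the first:
\[
v\sigma_1^2\beta_1-(1-u)\sigma_2^2\beta_2=\hCov(\xi,h).
\]
Multiply by $v$ and substitute $v\beta_2=m\cdot\beta-(1-u)\beta_1$. This gives
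\[
\beta_1\,\hVar\,\xi=v\,\hCov(\xi,h)+(1-u)\sigma_2^2\,(m\cdot\beta),
\]
which proves the formula for $\beta_1$. Finally, $\nabla_\theta\lambda=-m$, so
\[
\dot\lambda=m\cdot\theta-m\cdot\beta=a(1-u)-bv+O(a^\alpha)\sim(1-\gamma)a.\qedhere
\]
\end{proof}

\begin{lemma}[The Wall Repels]\label{lem:wall}
If $\lambda_0$ is large enough, then $\dot J>0$ on the wall.
\end{lemma}

\begin{proof}
On the wall $\phi(b)=a$, so $b\ge a$ and $b^\gamma=a+O(e^{-a/2})$. By Lemma~\ref{lem:stable}, the identities
\begin{equation}\label{eq:wall}
\gamma^\varepsilon v^\gamma=u,\qquad v^2\sigma_1^2=\gamma u\sigma_2^2
\end{equation}
hold up to factors $1+O(e^{-a/3})$.

\emph{Step 1: Linearizing the environment.} Put
\[
\zeta_0=\gamma u\,(V/v-1)-(U-u),\qquad k=u^{-(1+4\varepsilon)/\varepsilon}\asymp a^{1+4\varepsilon}.
\]
Part 2 of Lemma~\ref{lem:stable} and the first identity in \eqref{eq:wall} give, for every $n$,
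\[
\|\zeta-\zeta_0\|_n=O(a^{-1}),\qquad
\|\zeta\|_n=O(a^{-(1+\varepsilon)/2}),\qquad
\|A^{1+4\varepsilon}-k\|_n=O(ka^{-\gamma/2}).
\]
Since $|\tanh x-x|\le|x|^3$ and $3(1+4\varepsilon)-2\alpha=2$, we have
\[
|h-k\zeta_0|\le A^2|\zeta|^3+|A^{1+4\varepsilon}-k|\,|\zeta|+k\,|\zeta-\zeta_0|.
\]
By H\"older's inequality, the three terms have $L^2$ norms $O(a^{1/2})$, $O(k/a)$ and $O(k/a)$. As $4\varepsilon<\frac12$, we obtain $\|h-k\zeta_0\|_2=O(a^{1/2})$. Lemma~\ref{lem:reg} then gives
\[
\beta_1=k\,\mathcal L(\zeta_0)+O(a).
\]

\emph{Step 2: The main term.} By independence of $U$ and $V$, and the second identity in \eqref{eq:wall},
\[
v\,\hCov(\xi,\zeta_0)=v^2\sigma_1^2-(1-u)\gamma u\sigma_2^2=\gamma u\sigma_2^2\,\big(u+O(e^{-a/3})\big).
\]
Hence $\mathcal L(\zeta_0)\sim\gamma u^2$. Since $ku^2\asymp a^{1+2\varepsilon}$, it follows that $\beta_1\ge ca^{1+2\varepsilon}$.

\emph{Step 3: The sign.} From $J=\phi(a)-\lambda$ and $\dot a=\beta_1-a$,
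\[
\dot J=u(\beta_1-a)-\dot\lambda\ge c'a^{1+\varepsilon}-Ca.
\]
This is positive for large $a$.
\end{proof}

\subsection{The Collapse Theorem}

\begin{theorem}[Stationary Collapse inside the Orlicz Manifold]\label{thm:two}
For the data \eqref{eq:data} and large $\lambda_0$, every solution that starts in the nonempty open set $\mathcal R$ has $T^*<\infty$. Moreover, $P_t\to\delta_o$ in total variation and $G(\theta(t))\to0$. Both $T^*$ and $\mathcal T_{AAT}(T^*)$ can be made arbitrarily small by the choice of initial value.
\end{theorem}

\begin{proof}
For any large $a$, we can choose $b$ with $J=1$. Then $\lambda=\phi(a)-1$, so $\mathcal R$ contains points with $J=1$ and arbitrarily large $\lambda$.

By Lemma~\ref{lem:reg}, $\lambda$ increases while the solution is in $\overline{\mathcal R}$. A first exit from $\mathcal R$ would therefore have $J=0$ and $\dot J\le0$, contradicting Lemma~\ref{lem:wall}. So the solution stays in $\mathcal R$.

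There $\lambda\le\phi(a)$ implies $a\ge\frac12\lambda^{1/\gamma}$. Hence $\dot\lambda\ge\frac\varepsilon4\lambda^{1/\gamma}$, and
\begin{equation}\label{eq:life}
T^*\le C\lambda(0)^{-\varepsilon/\gamma}.
\end{equation}

Lemma~\ref{lem:reg} also gives $\dot a\le\beta_1\le Ca^{1/2+\alpha}\le Ca^{3/2}$. Thus $\frac d{dt}a^{1/2}\le C\dot\lambda$, and
\begin{equation}\label{eq:upper}
a^{1/2}\le a(0)^{1/2}+C\lambda.
\end{equation}
Since $|\theta|\to\infty$ and $b^\gamma\sim a$, this forces $\lambda\to\infty$. Therefore $P_t\to\delta_o$. The features are bounded, so $G\to0$.

Now start with $J=1$. Then $a(0)^{1/2}\le C\lambda(0)$, and \eqref{eq:upper} gives $a\le C\lambda^2$ with $C$ independent of $\lambda(0)$. Consequently
\[
\|X^\perp\|_g^2\le\E_th^2\le e^{-\lambda}\,\hE h^2\le Ce^{-\lambda}\lambda^4\le C'.
\]
By \eqref{eq:life}, both $T^*$ and $\mathcal T_{AAT}(T^*)$ tend to $0$ as $\lambda(0)\to\infty$.
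\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from Theorems~\ref{thm:global} and~\ref{thm:one}.

In part 2, Theorem~\ref{thm:relu} covers stationary environments with $d=1$. In the other cases, choose $\varepsilon$ with $r_\varepsilon\ge r$. Theorem~\ref{thm:moving} covers time-dependent environments with $d=1$, and Theorem~\ref{thm:two} covers $d=2$.

For $d>2$, append $d-2$ independent fair signs to the sample space and use them as further features. The Fisher matrix is block diagonal, and the new parameters obey $\dot\theta_j=-\theta_j$. The first two equations and $X^\perp$ are unchanged.
\end{proof}

\section{Consequences and Future Directions}

\subsection{Tension Does Not Determine Collapse}

Along the horizontal flow, no positive level of tension is necessary for collapse, by Theorem~\ref{thm:two}. No level is sufficient either. In an environment of class $2$ with $\|X^\perp\|_g$ bounded away from zero, the tension passes every threshold while $G$ stays invertible. The simplest case is a bounded $h\ne0$ that is orthogonal to $\mathcal A$ in $L^2(\nu)$, with $\theta\equiv0$. So the threshold criterion of \cite{CNTY} does not hold for \eqref{eq:flow}.

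\begin{example}[Arbitrary Streams of Smoothed Batches]
Let $\nu$ be normalized Lebesgue measure on a compact subset of $\R^n$ of positive volume, and let the features be bounded. As in \cite{CNTY}, let $p_t$ be a kernel estimate from the current batch of points in $\Omega$. For a fixed continuous positive kernel, $\log p_t$ is bounded uniformly over all batches. By Corollary~\ref{cor:uniform}, on each finite time interval one positive lower bound for $G$ holds for every stream of batches, including adversarial streams.
\end{example}

\begin{example}[Degeneration in Infinite Time]
The finite horizon in Corollary~\ref{cor:uniform} is necessary. In Theorem~\ref{thm:relu}, replace $h$ by $-M\one_{x>0}$ with $M>2$. The same integrals give $\dot b=(M/2-1+o(1))\,b$. For large $b(0)$, the Fisher information $G\sim2b^{-3}$ therefore tends to zero exponentially fast.
\end{example}

\subsection{Open Challenges}

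\begin{openquestion}[Between the Powers]
Suppose that $\|h_t\|_{L^n(\nu)}\le\psi(n)$ for all $n\ge1$, where $\psi$ is regularly varying. For $d\ge2$, is the Osgood condition $\int^\infty\psi(n)^{-2}\,dn=\infty$ the exact criterion that excludes collapse? Theorem~\ref{thm:main} confirms this for $\psi(n)=Cn^{1/r}$ with $C$ unrestricted.
\end{openquestion}

\begin{openquestion}[Conditional Models]
Does Theorem~\ref{thm:global} extend to log-linear policies with infinitely many states? The abandoned set then depends on the state, and Lemma~\ref{lem:local} would need a replacement.
\end{openquestion}

\end{document}
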